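\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathrm{Id}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\weakto}{\rightharpoonup}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nullspace}{null}
\DeclareMathOperator{\range}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}

\title{A Short Convergence Proof for Coupled Adaptable\\ Backward-Forward-Backward Resolvent Splitting (CABRA)}
\author{Claude}
\date{Autonomous unpublished manuscript}

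\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Barkley and Bassett's convergence theorem for CABRA, a matrix-parametrized splitting for sums of maximal monotone and cocoercive operators which each act on a subset of the variables.
The proof covers arbitrary real Hilbert spaces and all admissible matrices and step sizes.
It treats one sweep through the resolvents as a continuous monotone map on the whole lifted space, including inputs which the algorithm never produces.
Minty's trick, applied to this map, shows in a single step that weak cluster points of the iteration are fixed points and that the resolvent outputs converge weakly with them.
Only Minty's theorem on resolvents and weak sequential compactness are quoted.
We conclude by deriving the convergence rates, and show that their previously stated form needs an additional condition on the step sizes.
\end{abstract}

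\section{Introduction}

This work simplifies the convergence analysis of the CABRA family of splitting algorithms, introduced by Barkley and Bassett \cite{cabra}.
The motivating problem is
\begin{equation}\label{eq:min}
\min_{y\in\R^p}\ \sum_{i=1}^n f_i(R_iy)+\sum_{j=1}^m g_j(R_j'y),
\end{equation}
in which the $f_i$ are proper, closed, and convex, the $g_j$ are convex with $\frac1{\beta_j}$-Lipschitz gradients, and the selection operators $R_i$ and $R_j'$ each keep some coordinates of $y$ and discard the rest.
We work with its generalization to real Hilbert spaces $\GG_1,\dots,\GG_p$,
\begin{equation}\label{eq:inc}
\text{find } y\in\bigoplus_{k=1}^p\GG_k\quad\text{such that}\quad
0\in\sum_{i=1}^nR_i^*A_iR_iy+\sum_{j=1}^m(R_j')^*B_jR_j'y,
\end{equation}
with $A_i$ maximal monotone and $B_j$ $\beta_j$-cocoercive.

CABRA maintains a governing sequence $(\m z^\nu)$, and in each iteration it sweeps once through the resolvents to produce outputs $\m x^\nu$, often called shadows.
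The main theorem of \cite{cabra}, Theorem 4 there, says that when \eqref{eq:inc} is solvable, $(\m z^\nu)$ converges weakly to a fixed point and $(\m x^\nu)$ converges weakly to copies of a solution.
The second assertion is the delicate one, because resolvents need not be weakly continuous.

Our contribution is a simpler proof of this theorem, which appears below as Theorem~\ref{thm:main}.
The algorithm only supplies the sweep with inputs whose entries sum to zero over the copies of each variable.
The sweep makes sense for every input, however, and the usual estimate shows that it is monotone on the whole space.
Comparing the iterates with inputs which \emph{violate} the zero-sum condition then gives the limit of every linear functional of $\m x^\nu$ directly.
We therefore need no boundedness lemma for the shadows, no cluster points of the shadows, no auxiliary maximal monotone operator, and no demiclosedness principle.

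We also recover the convergence statements for \eqref{eq:min} in \cite[Theorems 1 and 2]{cabra}.
The $o(1/(\nu+1))$ rates which accompany them are false for some admissible step sizes, so we prove a corrected form and give a counterexample to the original.

\subsection*{Notation}
An operator $A$ is \emph{monotone} if $\ip{x-x'}{u-u'}\ge0$ whenever $u\in Ax$ and $u'\in Ax'$, and \emph{maximal} monotone if it also has no proper monotone extension.
Its resolvent is $J_A=(\I+A)^{-1}$.
An everywhere defined map $B$ is \emph{$\beta$-cocoercive}, for $\beta>0$, if $\ip{x-x'}{Bx-Bx'}\ge\beta\norm{Bx-Bx'}^2$ for all $x,x'$; it is then $\frac1\beta$-Lipschitz.
We allow $\beta=\infty$, meaning that $B$ is constant and $1/\beta=0$.
We write $\weakto$ for weak convergence, $\one$ for a vector of ones, and $\succeq$ for the positive semidefinite order on symmetric matrices.

The proof of Theorem~\ref{thm:main} quotes two facts, both found in \cite{bc}.
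The first is Minty's theorem \cite{minty62}: the resolvent of a maximal monotone operator is everywhere defined, single-valued, and nonexpansive.
The second is that every bounded sequence in a Hilbert space has a weakly convergent subsequence.
We call the limits of such subsequences weak cluster points, and note that a bounded sequence with only one of them converges weakly.

\section{Background}

In \cite{ryu}, Ryu initiates the study of frugal resolvent splittings with minimal lifting, and Malitsky and Tam \cite{mt} construct one for any number of operators.
Families parametrized by matrices and graphs follow in \cite{tam,bcn}, and the frameworks in \cite{acgn,dtt} include forward steps.
Barkley and Bassett \cite{cabra} accommodate selection operators by giving each variable its own matrices.

Weak convergence of the shadows is nontrivial even for the Douglas--Rachford method, where it is due to Svaiter \cite{svaiter}, with simpler proofs in \cite{bauschke,svaiter18}.
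The proof in \cite{cabra} rests on six lemmas.
It obtains convergence of $(\m z^\nu)$ from the Krasnosel'ski\u{\i}--Mann theorem and bounds the shadows by induction over the resolvents.
It then builds a maximal monotone operator with a sum theorem, and passes to the limit term by term to place each cluster point in the graph of that operator.
The analysis in \cite{dtt}, reused in \cite{dtt26}, relies instead on weak-strong closedness of a maximal monotone graph.

The closest work, and the most streamlined analysis we know, is that of Alcantara, Dao, and Takeda \cite{adt}.
They allow operator-valued coefficients, as well as semimonotone operators, which we do not treat.
They view the iteration as a forward step on a cocoercive map, built from the same inverse that we use, but with its domain restricted to the zero-sum subspace \cite[(3.2)]{adt}.
For the shadows they use a subspace decomposition followed by a closedness theorem for maximal monotone graphs \cite[Lemma 5.6 and Fact 2.5]{adt}.
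A closedness theorem applies only once a weakly convergent subsequence of shadows and a suitable maximal monotone operator have been found.
Keeping the inverse on the whole space lets us omit this stage altogether.

The individual tools below are known.
The estimate in Lemma~\ref{lem:G} is the computation behind averagedness in \cite{acgn,dtt,cabra}, recorded here for all inputs, and Lemma~\ref{lem:fix} is the usual fixed-point encoding (compare \cite[Proposition 3.1]{adt}).
Steps 1 and 3 of the main proof are the classical Krasnosel'ski\u{\i}--Mann and Opial arguments \cite{opial}, \cite[Theorem 5.15]{bc}.
Step 2 is Minty's trick \cite{minty63}, in the form which shows that continuous monotone maps are pseudomonotone in the sense of Br\'ezis \cite{brezis}.
What we add is the observation that this trick applies to the sweep itself, where it replaces both the demiclosedness step of the Krasnosel'ski\u{\i}--Mann theorem and the separate analysis of the shadows.

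\section{Coupled Adaptable Backward-Forward-Backward Splitting}

We first recall the lifted spaces, the matrix parameters, and the algorithm of \cite{cabra}.
Let $\mathcal I_k$ be the set of indices $i$ for which $R_i$ selects $y_k$, and $\mathcal J_k$ the set of indices $j$ for which $R_j'$ does, both in increasing order.
Their sizes are $n_k$ and $m_k$, and as in \cite{cabra} we assume $n_k\ge2$.

The lifted space $\HH$ consists of the arrays $\m x=(\m x_{ik})$ with $\m x_{ik}\in\GG_k$ for $i\in\mathcal I_k$.
The entries with a fixed $i$ form the argument $\m x_i$ of $A_i$, and the entries with a fixed $k$ are the copies of $y_k$.
The space $\HH'$ is defined in the same way from the sets $\mathcal J_k$.
Let $\m A$ and $\m B$ apply the $A_i$ and $B_j$ blockwise on $\HH$ and $\HH'$, and let $\m Ry=(R_iy)_i$ and $\m R'y=(R_j'y)_j$.
Problem \eqref{eq:inc} then reads $0\in\m R^*\m A\m Ry+(\m R')^*\m B\m R'y$.

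\subsection*{Matrices}
For each $k$ we are given symmetric $Z_k,W_k\in\R^{n_k\times n_k}$, together with $K_k\in\R^{m_k\times n_k}$ and $Q_k\in\R^{n_k\times m_k}$, whose rows and columns are labeled by $\mathcal I_k$ and $\mathcal J_k$.
Put
\[
U_k=(Q_k^\top-K_k)^\top\diag\big((1/\beta_j)_{j\in\mathcal J_k}\big)(Q_k^\top-K_k).
\]
The requirements of \cite{cabra} are that, for some $l\ge0$ and some indices $i_1^*,\dots,i_m^*$, every $k$ satisfies
\begin{subequations}\label{eq:reqs}
\begin{gather}
Z_k\succeq W_k\succeq0,\qquad lZ_k\succeq U_k,\label{eq:psd}\\
\nullspace(Z_k)=\nullspace(W_k)=\operatorname{span}(\one),\qquad K_k\one=Q_k^\top\one=\one,\label{eq:ones}\\
(K_k)_{ji}=0\ \text{ for } i\ge i_j^*,\qquad (Q_k)_{ij}=0\ \text{ for } i<i_j^*.\label{eq:order}
\end{gather}
\end{subequations}
Factor $W_k=M_k^\top M_k$ with $M_k\in\R^{(n_k-1)\times n_k}$, and write $Z_k=D_k-L_k-L_k^\top$ with $D_k$ diagonal and $L_k$ strictly lower triangular.
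The diagonal of $D_k$ is positive, since $Z_k\succeq0$ has no coordinate vector in its null space.

A bold letter denotes the operator which applies the $k$th matrix to the copies of $y_k$, for every $k$.
For example, $(\m Z\m x)_{ik}=\sum_{i'\in\mathcal I_k}(Z_k)_{ii'}\m x_{i'k}$.
These are the operators written with a tilde in \cite{cabra}.
The construction respects sums, products, and transposes, and hence also semidefinite inequalities.
Since $\m R$ and $\m R'$ arise in this way from the columns $\one$, and $\one^\top(D_k-2L_k)\one=\one^\top Z_k\one=0$, condition \eqref{eq:ones} gives
\begin{equation}\label{eq:R}
\m M\m R=0,\qquad \m R^*(\m D-2\m L)\m R=0,\qquad \m K\m R=\m Q^*\m R=\m R'.
\end{equation}
The rows of $M_k$ are a basis of $\one^\perp$, so adding the orthogonal projections onto $\operatorname{span}(\one)$ and $\one^\perp$ gives
\begin{equation}\label{eq:proj}
\I=\m R(\m R^*\m R)^{-1}\m R^*+\m M^*(\m M\m M^*)^{-1}\m M.
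\end{equation}
Together with $\m M\m R=0$, this shows that
\begin{equation}\label{eq:null}
\nullspace(\m M)=\range(\m R),\qquad \nullspace(\m R^*)=\range(\m M^*).
\end{equation}

\subsection*{Reduced Algorithm}
We abbreviate
\[
c=1-\frac{\alpha l}{4},\qquad \tau_\nu=\gamma_\nu(2c-\gamma_\nu),
\]
and state the method as Algorithm~\ref{alg:cabra}.
The case $m=0$, $l=0$ is called CARA in \cite{cabra}.

\begin{algorithm}[ht]
\caption{CABRA in reduced form \cite{cabra}}\label{alg:cabra}
\begin{algorithmic}[1]
\Require matrices satisfying \eqref{eq:reqs}; $\alpha>0$ with $c>0$; $\gamma_\nu\in(0,2c)$; $\m z^0\in\bigoplus_k\GG_k^{n_k-1}$.
\For{$\nu=0,1,2,\dots$}
\State $\m x^\nu=J_{\alpha\m D^{-1}\m A}\big(\m D^{-1}[-\m M^*\m z^\nu+2\m L\m x^\nu-\alpha\m Q\m B\m K\m x^\nu]\big)$\label{line:x}
\State $\m z^{\nu+1}=\m z^\nu+\gamma_\nu\m M\m x^\nu$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Proof of Convergence}

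Define
\[
\m C=\m D-2\m L+\alpha\m A+\alpha\m Q\m B\m K,\qquad G=\m C^{-1},\qquad S(\m z)=G(-\m M^*\m z).
\]
Line~\ref{line:x} of the algorithm says that $-\m M^*\m z^\nu\in\m C\m x^\nu$, so $G$ is the sweep through the resolvents.
We begin with its properties on all of $\HH$.

\begin{lemma}\label{lem:G}
The operator $G$ is a single-valued continuous map from $\HH$ to $\HH$, and
\begin{equation}\label{eq:key}
\ip{G\m v-G\hat{\m v}}{\m v-\hat{\m v}}\ \ge\ c\,\norm{\m M(G\m v-G\hat{\m v})}^2\qquad\text{for all }\m v,\hat{\m v}\in\HH.
\end{equation}
\end{lemma}

\begin{proof}
Let $\m D_i$ be the $i$th diagonal block of $\m D$.
The inclusion $\m v\in\m C\m x$ is the system
\[
\m x_i=J_{\alpha\m D_i^{-1}A_i}\big(\m D_i^{-1}[\m v+2\m L\m x-\alpha\m Q\m B\m K\m x]_i\big),\qquad i=1,\dots,n.
\]
These resolvents are everywhere defined and continuous by Minty's theorem, because $\alpha\m D_i^{-1}A_i$ is maximal monotone for the equivalent inner product $\ip{\cdot}{\m D_i\,\cdot}$.
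By the triangularity of the $L_k$ and by \eqref{eq:order}, the right side involves only $\m v_i$ and $\m x_1,\dots,\m x_{i-1}$.
Forward substitution therefore gives a unique solution, which depends continuously on $\m v$.

Now let $\m d=G\m v-G\hat{\m v}$, $\m b=\m B\m KG\m v-\m B\m KG\hat{\m v}$, and $\m e=(\m Q^*-\m K)\m d$.
Cocoercivity and completing the square give
\[
\ip{\m d}{\m Q\m b}=\ip{\m K\m d+\m e}{\m b}
\ge\sum_j\big(\beta_j\norm{\m b_j}^2+\ip{\m e_j}{\m b_j}\big)
\ge-\sum_j\frac{\norm{\m e_j}^2}{4\beta_j}
=-\tfrac14\ip{\m d}{\m U\m d},
\]
where any term with $\beta_j=\infty$ is zero.
Since $\m A$ is monotone and $\m D-2\m L$ has symmetric part $\m Z$, condition \eqref{eq:psd} yields
\[
\ip{\m d}{\m v-\hat{\m v}}\ge\ip{\m d}{\m Z\m d}-\tfrac\alpha4\ip{\m d}{\m U\m d}\ge c\ip{\m d}{\m Z\m d}\ge c\norm{\m M\m d}^2.\qedhere
\]
\end{proof}

Thus $\m x^\nu=S(\m z^\nu)$, and the set of fixed points of the iteration is $\FF=\{\m z:\m MS(\m z)=0\}$.
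We next match these with solutions.

\begin{lemma}\label{lem:fix}
$S(\FF)=\{\m Ry: y\text{ solves \eqref{eq:inc}}\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:R}, $\m R^*\m C\m R=\alpha\big(\m R^*\m A\m R+(\m R')^*\m B\m R'\big)$.
So $y$ solves \eqref{eq:inc} exactly when $\m C\m Ry$ meets $\nullspace(\m R^*)=\range(\m M^*)$, that is, when $\m Ry=S(\m z)$ for some $\m z$.
By \eqref{eq:null}, $S(\m z)\in\range(\m R)$ exactly when $\m z\in\FF$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 4]{cabra}}]\label{thm:main}
Suppose that \eqref{eq:inc} has a solution and that $\sum_\nu\tau_\nu=\infty$.
Then the iterates of Algorithm~\ref{alg:cabra} satisfy $\m z^\nu\weakto\m z^*$ for some $\m z^*\in\FF$, and $\m x^\nu\weakto S(\m z^*)=\m Ry^*$, where $y^*$ solves \eqref{eq:inc}.
\end{theorem}

\begin{proof}
Write $\m r^\nu=\m M\m x^\nu$ and $\m v^\nu=-\m M^*\m z^\nu$, so that $\m x^\nu=G\m v^\nu$ and $\m z^{\nu+1}=\m z^\nu+\gamma_\nu\m r^\nu$.
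We use \eqref{eq:key} with $\m v=\m v^\nu$ and three choices of $\hat{\m v}$.

\emph{Step 1: $(\m z^\nu)$ is bounded and $\m r^\nu\to0$.}
By Lemma~\ref{lem:fix}, $\FF\neq\emptyset$.
For any $\m z\in\FF$, the choice $\hat{\m v}=-\m M^*\m z$ gives $\ip{\m r^\nu}{\m z^\nu-\m z}\le-c\norm{\m r^\nu}^2$, and so
\begin{equation}\label{eq:fejer}
\norm{\m z^{\nu+1}-\m z}^2\le\norm{\m z^\nu-\m z}^2-\tau_\nu\norm{\m r^\nu}^2.
\end{equation}
Hence $(\m z^\nu)$ is bounded and $\sum_\nu\tau_\nu\norm{\m r^\nu}^2<\infty$.
With $\m s=\m r^{\nu+1}-\m r^\nu$, the choice $\hat{\m v}=\m v^{\nu+1}$ gives $\gamma_\nu\ip{\m s}{\m r^\nu}\le-c\norm{\m s}^2$, and so
\[
\norm{\m r^{\nu+1}}^2-\norm{\m r^\nu}^2=2\ip{\m s}{\m r^\nu}+\norm{\m s}^2\le(1-2c/\gamma_\nu)\norm{\m s}^2\le0.
\]
Thus $\norm{\m r^\nu}$ is nonincreasing, and its limit is zero because $\sum_\nu\tau_\nu=\infty$.

\emph{Step 2: if $\m z^\nu\weakto\m z$ along a subsequence, then $\m x^\nu\weakto S(\m z)$ along the same subsequence, and $\m z\in\FF$.}
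Fix any $\m h\in\HH$ and $t>0$, choose $\hat{\m v}=-\m M^*\m z+t\m h$, and put $\m u_t=G\hat{\m v}$.
The inequality $\ip{\m x^\nu-\m u_t}{\m v^\nu-\hat{\m v}}\ge0$ rearranges to
\begin{equation}\label{eq:minty}
t\,\ip{\m x^\nu-\m u_t}{\m h}\ \le\ \ip{\m M\m u_t-\m r^\nu}{\m z^\nu-\m z}.
\end{equation}
Along the subsequence the right side tends to zero, since $\m M\m u_t$ is fixed, $\m r^\nu\to0$, and $\m z^\nu-\m z$ is bounded and tends weakly to zero.
Therefore $\limsup\ip{\m x^\nu}{\m h}\le\ip{\m u_t}{\m h}$.
As $t\downarrow0$, continuity of $G$ gives $\m u_t\to S(\m z)$, so $\limsup\ip{\m x^\nu}{\m h}\le\ip{S(\m z)}{\m h}$.
The same holds for $-\m h$, and hence $\m x^\nu\weakto S(\m z)$.
Applying $\m M$ gives $\m r^\nu\weakto\m MS(\m z)$, so $\m MS(\m z)=0$.

\emph{Step 3: the whole sequence converges.}
Let $\m z$ and $\hat{\m z}$ be weak cluster points of $(\m z^\nu)$.
Both lie in $\FF$ by Step 2, so by \eqref{eq:fejer} the quantity $\norm{\m z^\nu-\hat{\m z}}^2-\norm{\m z^\nu-\m z}^2$ converges.
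It differs from $2\ip{\m z^\nu}{\m z-\hat{\m z}}$ by a constant.
Taking limits along the two subsequences gives $\ip{\m z}{\m z-\hat{\m z}}=\ip{\hat{\m z}}{\m z-\hat{\m z}}$, so $\m z=\hat{\m z}$.
The bounded sequence $(\m z^\nu)$ therefore converges weakly to some $\m z^*$.
Step 2, applied to the whole sequence, gives $\m z^*\in\FF$ and $\m x^\nu\weakto S(\m z^*)$, and Lemma~\ref{lem:fix} supplies $y^*$.
\end{proof}

Inequality \eqref{eq:minty} shows why we keep $G$ on all of $\HH$.
If $\hat{\m v}$ were confined to $\range(\m M^*)$, where the inputs of the algorithm lie, then so would be $\m h$, and $\ip{\m x^\nu}{\m h}$ would depend only on the residual $\m r^\nu$.
It is the directions $\m h\in\range(\m R)$ which detect the solution.

\section{Expanded Form and Convergence Rates}

We now derive the remaining convergence results of \cite{cabra}.
Nothing in this section is needed for Theorem~\ref{thm:main}.

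\subsection*{Expanded Algorithm}
The expanded form of CABRA starts from any $\m v^0\in\HH$ with $\m R^*\m v^0=0$ and iterates
\begin{equation}\label{eq:expanded}
\m x^\nu=G\m v^\nu,\qquad \m v^{\nu+1}=\m v^\nu-\gamma_\nu\m W\m x^\nu.
\end{equation}

\begin{corollary}\label{cor:expanded}
Under the hypotheses of Theorem~\ref{thm:main}, the iterates \eqref{eq:expanded} satisfy $\m x^\nu\weakto\m x^*=\m Ry^*$ for a solution $y^*$ of \eqref{eq:inc}, and
\[
\m v^\nu\weakto\alpha\m w^*+\alpha\m Q\m B\m R'y^*+(\m D-2\m L)\m x^*\quad\text{for some }\m w^*\in\m A\m x^*.
\]
In particular, suppose that \eqref{eq:min} has a minimizer and that some $y$ has $R_iy\in\ri(\dom f_i)$ for all $i$.
Then for $A_i=\partial f_i$, $B_j=\nabla g_j$, and $\sum_\nu\tau_\nu=\infty$, these limits hold in norm and $y^*$ minimizes \eqref{eq:min}.
\end{corollary}

\begin{proof}
By \eqref{eq:null}, $\m v^0=-\m M^*\m z^0$ for some $\m z^0$.
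Since $\m W=\m M^*\m M$, Algorithm~\ref{alg:cabra} started at $\m z^0$ produces the same $\m x^\nu$, with $\m v^\nu=-\m M^*\m z^\nu$.
Theorem~\ref{thm:main} gives $\m x^\nu\weakto\m x^*$ and $\m v^\nu\weakto-\m M^*\m z^*\in\m C\m x^*$, which is the stated formula.

For \eqref{eq:min}, each $\partial f_i$ is maximal monotone \cite{bc}, and each $\nabla g_j$ is $\beta_j$-cocoercive by the Baillon--Haddad theorem \cite{bh}.
The chain rule $\partial(f\circ E)=E^*(\partial f)E$ holds for a proper convex $f$ and a matrix $E$ whose range meets $\ri(\dom f)$ \cite[Theorem 23.9]{rock}.
Applied to the separable sum of the $f_i$ and $g_j$ with $Ey=(\m Ry,\m R'y)$, it shows that \eqref{eq:min} and \eqref{eq:inc} have the same solutions.
In finite dimensions, weak and norm convergence coincide.
\end{proof}

\subsection*{Rates}
For either form of the algorithm, let $\bar y^\nu=(\m R^*\m R)^{-1}\m R^*\m x^\nu$, so that $\bar y_k^\nu$ is the mean of the copies of $y_k$.
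The operator values computed in iteration $\nu$ are
\[
\m b^\nu=\m B\m K\m x^\nu,\qquad
\m w^\nu=\tfrac1\alpha\big(\m v^\nu-(\m D-2\m L)\m x^\nu\big)-\m Q\m b^\nu\in\m A\m x^\nu.
\]
Put $\sigma_\nu=\tau_0+\dots+\tau_\nu$.
The next proof combines monotonicity and summability of the residuals, as in Davis and Yin \cite{dy}.

\begin{theorem}\label{thm:rate}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{equation}\label{eq:rates}
\norm{\m x^\nu-\m R\bar y^\nu}^2=o(1/\sigma_\nu)\qquad\text{and}\qquad
\norm{\m R^*\m w^\nu+(\m R')^*\m b^\nu}^2=o(1/\sigma_\nu).
\end{equation}
Both are $o(1/(\nu+1))$ if
\begin{equation}\label{eq:steps}
\liminf_{\nu\to\infty}\frac{\sigma_\nu}{\nu+1}>0,
\end{equation}
which holds, for example, for every constant step size in $(0,2c)$.
\end{theorem}

\begin{proof}
By Step 1, for $\nu>N$ we have
$\sigma_\nu\norm{\m r^\nu}^2\le\sigma_N\norm{\m r^\nu}^2+\sum_{\mu>N}\tau_\mu\norm{\m r^\mu}^2$.
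Letting $\nu\to\infty$ and then $N\to\infty$ gives $\norm{\m r^\nu}^2=o(1/\sigma_\nu)$.
Both vectors in \eqref{eq:rates} are images of $\m r^\nu$ under fixed bounded linear maps, because \eqref{eq:proj} and \eqref{eq:R} give
\begin{align*}
\m x^\nu-\m R\bar y^\nu&=\m M^*(\m M\m M^*)^{-1}\m r^\nu,\\
\m R^*\m w^\nu+(\m R')^*\m b^\nu&=-\tfrac1\alpha\m R^*(\m D-2\m L)(\m x^\nu-\m R\bar y^\nu).\qedhere
\end{align*}
\end{proof}

\subsection*{Examples}
Theorems 1, 2, and 5 of \cite{cabra} state the rate $o(1/(\nu+1))$ assuming only that $\sum_\nu\tau_\nu=\infty$.
To see that more is needed, take $n=2$, $p=1$, $m=l=0$, $\alpha=1$, $M_1=(1,-1)$, and $Z_1=W_1=M_1^\top M_1$.
Let $A_1=\partial f_1$, where $f_1$ is the indicator function of $\{0\}$.
Then
\[
\m x^\nu=(0,J_{A_2}\m z^\nu),\qquad \m r^\nu=-J_{A_2}\m z^\nu,\qquad \m z^{\nu+1}=\m z^\nu-\gamma_\nu J_{A_2}\m z^\nu,
\]
and the two quantities in \eqref{eq:rates} equal $\frac12\norm{\m r^\nu}^2$ and $\norm{\m r^\nu}^2$.

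First let $\GG_1=\R$, $f_2=0$, $A_2=\partial f_2=0$, $\m z^0=1$, and $\gamma_\nu=1-\big(\frac{\nu+1}{\nu+2}\big)^{1/4}$.
The point $y=0$ is a minimizer and satisfies the relative interior condition.
Also $\sum_\nu\tau_\nu=\infty$, since $\tau_\nu\ge\gamma_\nu\ge\frac1{4(\nu+2)}$.
However, $\m z^\nu=(\nu+1)^{-1/4}$, so $\norm{\m r^\nu}^2=(\nu+1)^{-1/2}$ and both of the original rates fail.

In fact, when $l=0$, no step size condition weaker than \eqref{eq:steps} gives these rates in all Hilbert spaces.
We use a direct sum of planar examples, a device also used for lower bounds in \cite{dy}.
Suppose that $\sigma_\nu\to\infty$ and that \eqref{eq:steps} fails.
Choose $\nu_1<\nu_2<\cdots$ such that $\sigma_{\nu_q}\ge1$ and the numbers $a_q=\sigma_{\nu_q}/(\nu_q+1)$ are summable, and put $s_q=1/(2\sigma_{\nu_q})$.
Let $\GG_1$ be complex $\ell^2$, viewed as a real Hilbert space.
Let $A_2$, on its natural domain, multiply coordinate $q$ by the imaginary number $\mathrm i\sqrt{1/s_q-1}$.
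Then $A_2$ is monotone and $\I+A_2$ is onto, so $A_2$ is maximal monotone, and $y=0$ solves \eqref{eq:inc}.
The resolvent multiplies coordinate $q$ by a number $\lambda_q$ with $\operatorname{Re}\lambda_q=|\lambda_q|^2=s_q$, so $|1-\gamma_\nu\lambda_q|^2=1-\tau_\nu s_q$.
Starting from $\m z^0=(\sqrt{a_q})_q$, we obtain for every $q$
\[
\norm{\m r^{\nu_q}}^2\ \ge\ s_qa_q\prod_{\mu<\nu_q}(1-\tau_\mu s_q)\ \ge\ s_qa_q(1-s_q\sigma_{\nu_q})=\frac1{4(\nu_q+1)}.
\]

\section{Conclusion}

The convergence theorem for CABRA follows from the continuity of the resolvent sweep and the single inequality \eqref{eq:key}.
Testing that inequality at a fixed point and at the next iterate drives the residual to zero.
Testing it at a perturbed weak limit identifies the limits of the governing sequence and the shadows together.
The triangular structure of the method enters only to show that the sweep is well defined and continuous, so the same three steps apply to any iteration of this form which has a fixed point and a continuous sweep satisfying \eqref{eq:key}.

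\end{document}
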